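\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}

\title{Robust Federated Learning with One-Time Participants:\\ A Trade-off Between Broadcast Length and Local Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning tolerates a corrupted minority if each device nearly solves its own problem and the server takes a geometric median. We ask whether so much local work is needed. We consider smooth, strongly convex local objectives on $\R^d$ with condition number $\kappa$, where the honest devices share a minimizer. Each device participates once: it receives one message of $kd$ bits, makes $\tau$ first-order oracle calls, and sends a report of any length. Suppose that $d\ge\kappa\log\kappa$ and that a constant fraction of the devices hold poisoned objectives. We prove that if $k\tau^2\le\kappa^{1-\alpha}$ for a fixed $\alpha>0$, then every algorithm needs $\exp(\Omega(\kappa^{\alpha/5}))$ devices in the worst case to reduce the initial error bound by a factor of eight. Thus, with model-sized messages and polynomially many devices, a device must make as many oracle calls as it would need to train alone, up to logarithmic factors. Without corruption, one call is enough. For $k\le\kappa^{1/3}$, we match the threshold $k\tau^2\approx\kappa$ up to logarithmic factors, at every fixed corruption level below one half, with an algorithm that broadcasts a subspace of models.
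\end{abstract}

\section{Introduction}

In cross-device federated learning, a server trains a model with the help of a very large population of devices~\cite{mcmahan,kairouz}. A sampled device downloads the model, computes for a short time, uploads a result, and is unlikely to be seen again. The appeal of this arrangement is that many small contributions add up to a computation that no participant had to carry out in full.

Some devices may be corrupted. Pillutla, Kakade and Harchaoui~\cite{rfa} proposed RFA, which aggregates locally trained models by their geometric median. They proved, for least squares, that it tolerates any corruption level below one half, with messages of the size of a model. When the devices share a minimizer, their guarantee has no heterogeneity term, however different the local curvatures are.

The proof in~\cite{rfa} runs each device for so long that it reduces the distance to its own minimizer by a constant factor. Each honest device therefore solves the problem by itself, to constant relative accuracy, and the median picks out the consensus. For smooth, strongly convex objectives with condition number $\kappa$, such a local solve takes about $\sqrt\kappa$ gradients even with acceleration~\cite{ny,nesterov}. One would like a robust method in which small contributions add up, as they do without corruption. We show that on this class, with one-time participants and model-sized messages, any such method needs superpolynomially many devices.

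\paragraph{Contributions.}
Suppose that a device receives $kd$ bits and then makes $\tau$ oracle calls. Our finding is the following.
\begin{quote}
\emph{At a constant corruption level, and for $k\le\kappa^{1/3}$, polynomially many one-time participants can find a shared minimizer in high dimension exactly when $k\tau^2\gtrsim\kappa$, up to logarithmic factors.}
\end{quote}
It has three parts.
\begin{enumerate}[label=(\alph*),nosep]
\item \textit{Lower Bound:} At corruption level $\rho$ and in dimension $d\ge\kappa\log\kappa$, constant relative accuracy requires $\exp(\Omega(\chi^{1/5}))$ oracle calls in total, once $\chi=\rho^3\kappa/(k\tau^2)$ exceeds a universal constant (Theorem~\ref{thm:lower}). The server may read every oracle answer and has unlimited computation. The corrupted devices follow the protocol, with fixed objectives from the same class as the honest ones.
\item \textit{Matching Algorithm:} We give an algorithm with $\tau=\widetilde O(t)$, $k=\widetilde O(\kappa/t^2)$ and $\widetilde O(\kappa/t^2)$ rounds, for every integer $t$ between $\kappa^{1/3}$ and $\sqrt{\kappa/2}$ (Theorem~\ref{thm:upper}). It tolerates arbitrary reports from any fixed fraction of devices below one half.
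\item \textit{Consequences:} With model-sized messages and $\mathrm{poly}(\kappa)$ devices, RFA with an accelerated local solver uses the least possible number of calls per device, up to logarithmic factors. The lower bound also applies to a server that interacts freely with one device at a time but keeps only $kd$ bits between devices (Corollary~\ref{cor:memory}).
\end{enumerate}
The hard objectives are not quadratic, and Remark~\ref{rem:quad} explains why. We count oracle calls and bits, and not arithmetic operations.

\paragraph{Overview.}
After reviewing earlier work in Section~\ref{sec:related}, we fix the model in Section~\ref{sec:setup}. The lower bound is in Section~\ref{sec:lower} and the algorithm is in Section~\ref{sec:upper}. Appendix~\ref{sec:solver} analyzes the local solver.

\section{Related Work}\label{sec:related}

\textit{Robust aggregation} of gradients was studied in~\cite{krum,csx,yin}, and of models in~\cite{rfa}. Local updates with sampled devices were analyzed further by Data and Diggavi~\cite{data} and by Allouah et al.~\cite{fedro}. The latter show that local steps reduce the part of the error that is due to gradient noise. Acceleration under corruption is studied in~\cite{gaucher}.

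\textit{Lower bounds under corruption} have mostly concerned error floors. Karimireddy, He and Jaggi obtain one from gradient noise, for algorithms that do not track devices across rounds~\cite{history}, and another from heterogeneity~\cite{bucketing}. Allouah et al.~\cite{breakdown} show that the breakdown point under $(G,B)$-gradient dissimilarity with $G>0$ is at most $1/(2+B^2)$. In our setting their dissimilarity condition holds with $G=0$ and $B^2=2\kappa-1$, so the guarantees of~\cite{bucketing,breakdown} for gradient aggregation cover $\rho=O(1/\kappa)$. Our problem has no error floor, since gradients are exact and the minimizer is identifiable for all $\rho<1/2$. We know of no earlier bound that relates message length to local work under corruption.

\textit{Oracle lower bounds} supply several of our tools. We use maxima of affine functions~\cite{ny}, local smoothing~\cite{guzman} and random directions~\cite{woodworth}. The idea of hiding a point just outside a known convex body is familiar from volume computation~\cite{elekes}.

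\textit{Limits on memory and advice} are the closest relatives of our limit on messages. Marsden et al.~\cite{marsden} show that restricting memory increases the oracle complexity of convex optimization polynomially. Raz~\cite{raz} proves an exponential increase in sample size for parity learning. We treat the server's message as advice about a random oracle, in the spirit of the compression argument of Gennaro and Trevisan~\cite{gt} and the presampling argument of Unruh~\cite{unruh}.

\textit{Proximal local objectives} appear in FedProx~\cite{fedprox}, which penalizes the distance to a point. We penalize the distance to a subspace. The resulting problem has a low-dimensional block, as in~\cite{gladin}, where a cutting-plane method is nested with an accelerated one; see also~\cite{fomin} for saddle-point problems. Our solver interleaves centroid cuts with the coupling of~\cite{coupling}. Bubeck and Lee~\cite{politician} also combine cutting planes with first-order methods.

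\section{Problem Setup: Federated Learning with One-Time Participants}\label{sec:setup}

Norms are Euclidean and logarithms are natural unless marked otherwise. The notation $\widetilde O$ hides logarithmic factors.

\subsection{Objectives and Protocols}

Let $\mathcal F$ be the class of $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. An \emph{instance} consists of a distribution over devices and a target $w^\star$ with $\|w^\star\|\le D$. Each honest device $i$ holds some $F_i\in\mathcal F$, whose minimizer satisfies $\|w_i^\star-w^\star\|\le\Omega$. We mainly consider $\Omega=0$. In that case $w^\star$ minimizes the average honest objective, and the $F_i$ are otherwise arbitrary.

\begin{definition}\label{def:protocol}
Let $k,\tau\ge1$ be integers. In each of the $T$ rounds of a $(k,\tau)$-protocol, $m$ new devices are drawn independently from the population, and the following steps take place.
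\begin{enumerate}[label=(\roman*),nosep]
\item The server sends each device at most $kd$ bits, computed from the reports of earlier rounds. Different devices may receive different messages.
\item Device $i$ makes at most $\tau$ adaptive calls to the oracle $w\mapsto(F_i(w),\nabla F_i(w))$. It has no other access to $F_i$.
\item The device sends the server a report of any length.
\end{enumerate}
After using $n=mT$ devices, the server outputs $\widehat w$. All rules are arbitrary measurable maps. They may depend on the problem parameters, on the serial number of the device, and on private and shared randomness that is independent of the instance.
\end{definition}

A ball of radius $D$ has an $\epsilon$-net of size at most $(1+2D/\epsilon)^d$. Sending one model to precision $\epsilon\le D/2$ therefore takes $k=O(\log(D/\epsilon))$. A report can contain all the oracle answers, so the definition allows any amount of communication after the local computation, such as the Weiszfeld iterations of RFA.

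\subsection{Corruption Model and the Trade-off}

A sampled device is corrupted with probability at most $\rho<1/2$. We use two of the corruption types of~\cite{rfa}. Under \emph{static data poisoning}, a corrupted device follows the protocol with a fixed objective, whose minimizer can be anywhere. Under \emph{update poisoning}, it sends an arbitrary report. That report may depend on the instance, the past and the other reports of the round, but not on coins that the server has yet to toss. The lower bound uses the first type and the algorithm handles the second.

Two baselines for $\Omega=0$ frame the question; see Table~\ref{tab}. Without corruption, the step $w\mapsto w-\nabla F_i(w)/L$ multiplies the distance to $w^\star$ by at most $1-1/\kappa$, whichever device takes it. One call per device is then enough. With corruption, each device can run Nesterov's method for $O(\sqrt\kappa\log\kappa)$ steps, after which a geometric median halves the error bound.

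\begin{table}[h]
\centering
\caption{Finding a shared minimizer to constant relative accuracy, ignoring logarithmic factors. The last row assumes $d\ge\kappa\log\kappa$, a fixed $\alpha>0$ and large $\kappa$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Method & Corruption & $k$ & $\tau$ & Devices\\
\midrule
Gradient steps & none & $1$ & $1$ & $\kappa$\\
RFA with accelerated local solves & constant & $1$ & $\sqrt\kappa$ & $1$\\
Theorem~\ref{thm:upper}, $\kappa^{1/3}\le t\le\sqrt{\kappa/2}$ & constant & $\kappa/t^2$ & $t$ & $\kappa/t^2$\\
Any protocol (Theorem~\ref{thm:lower}) & constant & \multicolumn{2}{c}{$k\tau^2\le\kappa^{1-\alpha}$} & $\exp(\Omega(\kappa^{\alpha/5}))$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\rho\in(0,1/2)$ and $d\ge\kappa\log\kappa$, and suppose that
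\[
\chi:=\frac{\rho^3\kappa}{k\tau^2}\ge\frac1c .
\]
Consider any $(k,\tau)$-protocol that uses $n$ devices, where $n\tau\le\exp(c\chi^{1/5})$. Then there is an instance with $\Omega=0$ and static data poisoning of level at most $\rho$ on which
\[
\mathbb P\big(\|\widehat w-w^\star\|\le D/8\big)\le 1/4 .
\]
The objectives of the corrupted devices also belong to $\mathcal F$.
\end{theorem}

In particular, a protocol with $n\tau\le\mathrm{poly}(\kappa)$ that succeeds with probability above $1/4$ on every instance must have $\tau\gtrsim\sqrt{\rho^3\kappa/k}\,/\log^{5/2}\kappa$.

\paragraph{Idea of the Proof.}
We draw many random directions and divide them into blocks. The target has coordinate $1$ along most blocks, and a large negative coordinate along a few secret ones. Each device pushes the model toward $1$ along a few random blocks. It counts as corrupted if one of these is secret, so the blocks found in the population say nothing about the secret.

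To learn more, a device must either guess a direction correlated with $w^\star$, or find a point of small norm that satisfies all of its pushes. Its own queries uncover too few directions for the latter. The server may know every direction, but it speaks before it knows which blocks the device has. We show that $kd$ bits can help with only a small fraction of the blocks.

\subsection{Construction}

\paragraph{Parameters.}
Let $h=\lfloor(\chi/2^{46})^{1/5}\rfloor$. By taking $c$ small, we may assume that $h$ exceeds any given universal constant and that $n\tau\le e^{h/2}$. Set
\begin{gather*}
p=\lceil h/\rho\rceil,\qquad b=48\tau,\qquad \ell=bh,\qquad s=\ell/8=6\tau h,\\
G=2^{20}kph,\qquad N=bpG,\qquad r^2=8p^2\ell,\qquad \nu=1/(8\ell).
\end{gather*}
Rescaling the argument and the value of the objectives preserves $\kappa$. We may therefore assume that
\[
D=2p\sqrt{bG},\qquad \mu=1/(64D^2).
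\]
Since $p\le2h/\rho$, we have
\begin{equation}\label{eq:kappa}
1+\frac1{\nu\mu}=1+2^{31}kp^3\ell^2\le\frac{2^{46}k\tau^2h^5}{\rho^3}\le\kappa .
\end{equation}
As $N=2^{20}kp^2\ell$, it follows that $\kappa\ge N\ell+1$ and $\kappa\ge384r^2$.

\paragraph{Directions and Target.}
Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\R^d$, forming the columns of a matrix $U$. Call $U$ \emph{regular} if its singular values lie in $[1/2,2]$. We use two standard facts. First, $U$ is regular with probability at least $0.99$ when $d/N$ exceeds a universal constant~\cite[Theorem 5.58]{vershynin}; here $d/N\ge\ell\ge h$. Second, for a fixed unit vector $e$ and $x\ge0$~\cite[Lemma 2.2]{ball},
\begin{equation}\label{eq:cap}
\mathbb P(\ip{u_j}{e}\ge x)\le e^{-dx^2/2}.
\end{equation}

Divide $[N]$ into $pG$ \emph{blocks} of $b$ indices, and divide the blocks into $G$ \emph{groups} of $p$ blocks. Choose one \emph{secret} block in each group, uniformly and independently, and denote the choice by $S$. Define $\omega\in\R^N$ by $\omega_j=1-p$ on the secret blocks and $\omega_j=1$ elsewhere. For regular $U$, put
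\[
w^\star=U(U^\top U)^{-1}\omega .
\]
Then $\ip{u_j}{w^\star}=\omega_j$ and $\|w^\star\|\le2\|\omega\|=2\sqrt{bGp(p-1)}\le D$.

\begin{lemma}\label{lem:secret}
Fix a regular $U$ and a vector $v\in\R^d$. Over the choice of $S$,
\[
\mathbb P\big(\ip v{w^\star}>r\|v\|\big)\le e^{-h}
\qquad\text{and}\qquad
\mathbb P\big(\|v-w^\star\|\le D/8\big)\le2^{-G}.
\]
\end{lemma}
\begin{proof}
For the first bound we may take $\|v\|=1$. Then $\ip v{w^\star}=\ip a\omega$, where $a=(U^\top U)^{-1}U^\top v$ has norm at most $2$. The restrictions of $\omega$ to the groups are independent and have mean zero. Two values of one restriction are at distance at most $p\sqrt{2b}$. Thus $\ip a\omega$ is a sum of independent centered terms whose squared ranges add up to at most $8p^2b$. Hoeffding's inequality gives the bound $\exp(-2r^2/(8p^2b))=e^{-2h}$.

For the second bound, suppose that two choices of $S$ both put the target within $D/8$ of $v$. Their vectors satisfy $\|\omega-\omega'\|\le D/2=p\sqrt{bG}$. Each group in which they differ contributes $2bp^2$ to $\|\omega-\omega'\|^2$, so they agree in at least $G/2$ groups. A random $S$ agrees this often with a fixed one with probability at most $2^Gp^{-G/2}\le2^{-G}$, since $p\ge16$.
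\end{proof}

\paragraph{Device Types.}
A \emph{cell} is a pair $(j,a)\in[N]\times[\ell]$, and $j$ is its \emph{index}. With each cell we associate the affine function
\[
\phi_{j,a}(w)=\frac12+\frac a{2\ell}-\ip{u_j}{w}.
\]
The \emph{type} of a device is drawn independently of $U$ and $S$, as follows. Choose $h$ distinct blocks uniformly at random; together they contain $\ell$ indices. Mark each of the $\ell^2$ cells with these indices independently with probability $2/\ell$. Let $M$ be the set of marked cells, and call an index \emph{marked} if one of its cells is. The device is corrupted if one of its blocks is secret. For every $S$, this has probability at most $h/p\le\rho$.

\paragraph{Objectives.}
For any set $M$ of cells, define
\begin{align*}
g_M(w)&=\max\Big\{\max_{(j,a)\in M}\phi_{j,a}(w),\ \ \|w\|-r,\ \ 2\mu D\|w\|\Big\},\\
g^\star_M(w)&=\max\Big\{\max_{(j,a)\in M}\phi_{j,a}(w),\ \ \psi(w),\ \ 2\mu D\|w\|,\ \ 4\mu D^2-\mu\ip{w^\star}{w}\Big\},
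\end{align*}
where an empty maximum is $-\infty$ and
\[
\psi(w)=\max\{\ip ew-r:\ \|e\|\le1,\ \ip e{w^\star}\le r\}.
\]
All the pieces are convex and $1$-Lipschitz. Note that $g_M$ does not depend on $S$, and depends on $U$ only through the indices that occur in $M$.

For a convex $1$-Lipschitz function $g$, let
\[
\Sm g(w)=\min_v\Big\{g(v)+\frac{\|v-w\|^2}{2\nu}\Big\}+\frac\mu2\|w\|^2 .
\]
The first term is a Moreau envelope, so it is convex with $(1/\nu)$-Lipschitz gradient. Hence $\Sm g\in\mathcal F$ by~\eqref{eq:kappa}. We call the minimizing $v$ the \emph{proximal point} of $w$. It is characterized by $(w-v)/\nu\in\partial g(v)$, and it satisfies $\|v-w\|\le\nu$ and $\nabla\Sm g(w)=(w-v)/\nu+\mu w$. This gives \emph{locality}: two such functions that agree on the ball $B(w,\nu)$ have the same proximal point and the same oracle answer at $w$.

Honest devices hold $\Sm g_M^\star$, and corrupted devices hold $\Sm g_M$.

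\begin{lemma}\label{lem:objectives}
Let $U$ be regular.
\begin{enumerate}[label=(\roman*),nosep]
\item Every honest objective is minimized at $w^\star$.
\item Let $v$ be the proximal point of $w$ for $g_M$. If $g_M(v)\ge1/8$ and $\ip v{w^\star}\le r\|v\|$, then $\Sm g_M$ and $\Sm g_M^\star$ have the same value and gradient at $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On an honest device, $\ip{u_j}{w^\star}=1$ for every marked $j$. At $w^\star$, the first two entries of $g_M^\star$ are therefore at most $0$, the third is at most $2\mu D^2$, and the fourth is at least $3\mu D^2$. The gap is at least $\mu D^2=1/64\ge2\nu$, so $g_M^\star$ equals its fourth entry on $B(w^\star,\nu)$. By locality, $\nabla\Sm g_M^\star(w^\star)=-\mu w^\star+\mu w^\star=0$.

(ii) The second hypothesis gives $\psi(v)=\|v\|-r$. If $v\ne0$, it also gives $v/\|v\|\in\partial\psi(v)$. Since $8\mu D^2=1/8$, the fourth entry of $g_M^\star$ at $v$ is at most
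\[
4\mu D^2+\mu D\|v\|\le\max\{8\mu D^2,\,2\mu D\|v\|\}\le g_M(v).
\]
Hence $g_M^\star(v)=g_M(v)$. The subdifferential of a finite maximum is the convex hull of the subdifferentials of its active pieces. If $\|\cdot\|-r$ is active at $v$, then $v\neq0$, and its gradient lies in $\partial\psi(v)$. The other pieces of $g_M$ are also pieces of $g_M^\star$. Thus $\partial g_M(v)\subseteq\partial g_M^\star(v)$, and $v$ is also the proximal point of $w$ for $g_M^\star$. The claim follows.
\end{proof}

\subsection{What a Short Message Can Do}

A \emph{strategy} is a deterministic rule for making $\tau$ adaptive oracle calls. We say that it \emph{escapes} on a type if, when run against $\Sm g_M$, one of its queries has a proximal point $v$ with $g_M(v)<1/8$. Such a point satisfies
\begin{equation}\label{eq:escape}
\|v\|\le2r\qquad\text{and}\qquad\ip{u_j}{v}\ge3/8\quad\text{for every marked index }j .
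\end{equation}
We first show that a run usually depends on few of the marks.

\begin{lemma}\label{lem:few}
Fix $U$, a strategy and the blocks of a type. With probability at least $1-e^{-h}$ over the marks, there is a set $M'\subseteq M$ with $|M'|\le s$ such that the runs against $\Sm g_{M'}$ and $\Sm g_M$ have the same queries and the same proximal points.
\end{lemma}
\begin{proof}
We inspect the $\ell^2$ cells only as needed. Each query $w$ is handled in two stages. In the first, we inspect uninspected cells in decreasing order of $\phi_{j,a}(w)$, until a mark is found or no cell is left. Suppose that a mark is found, with value $y$ at $w$. In the second stage, we inspect all remaining cells whose value at $w$ is at least $y-2\nu$. These values lie in $[y-2\nu,y]$. Cells with the same index have values at least $1/(2\ell)>2\nu$ apart, so the second stage inspects at most $\ell$ cells.

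On $B(w,\nu)$, every cell that is still uninspected lies below the mark just found. Therefore $g_M=g_{M''}$ on this ball, for every $M''\subseteq M$ that contains the marks found so far. This has two consequences, by locality. The set $M'$ of all marks found during the run reproduces the run. Moreover, each query depends only on the cells inspected before it, so every newly inspected cell is marked with conditional probability $2/\ell$.

The first stages find at most $\tau$ marks. The second stages inspect at most $\tau\ell$ cells, so the number $X$ of marks that they find satisfies $\mathbb Ee^X\le(1+2(e-1)/\ell)^{\tau\ell}\le e^{4\tau}$. Thus
\[
\mathbb P(|M'|>s)\le e^{5\tau-6\tau h}\le e^{-h}.\qedhere
\]
\end{proof}

The next lemma is the only place where the message length matters. It allows the strategy to be selected after $U$ is known.

\begin{lemma}\label{lem:advice}
Let $\mathcal A$ be a fixed family of at most $e^{2kd}$ strategies. With probability at least $1-e^{-2kd}$ over $U$, every strategy in $\mathcal A$ escapes on a random type with probability at most $3e^{-h}$.
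\end{lemma}
\begin{proof}
Let $q=2^{15}kp^2$, so that $qh=pG/32$. A \emph{certificate} is a sequence $(M_i',t_i,V_i)_{i=1}^q$ in which
\begin{itemize}[nosep]
\item $M_i'$ is a set of at most $s$ cells, and $t_i\in[\tau]$;
\item $V_i$ is a set of $s$ indices, none of which occurs in $M_1',\dots,M_i'$ or in $V_1,\dots,V_{i-1}$.
\end{itemize}
Given $U$ and a strategy, let $v_i$ be the proximal point of query number $t_i$ in the run against $\Sm g_{M_i'}$. The certificate is \emph{valid} if $\|v_i\|\le2r$ and $\ip{u_j}{v_i}\ge3/8$ for all $i$ and all $j\in V_i$.

\smallskip\noindent\textit{Valid certificates are unlikely.}
Fix a strategy and a certificate. Reveal the vectors $u_j$ in the order in which their indices first occur in $M_1',V_1,M_2',V_2,\dots$. The point $v_i$ is a function of the vectors with indices in $M_i'$. It is thus determined before any vector with index in $V_i$ is revealed. By~\eqref{eq:cap} with $x=3/(16r)$, the certificate is valid with probability at most $\exp(-qsd/(64r^2))$.

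The number of certificates is at most
\[
\big((N\ell+1)^s\,\tau\,N^s\big)^q\le\kappa^{3qs}\le\exp\Big(\frac{qsd}{128r^2}\Big),
\]
where we used $d\ge\kappa\log\kappa$ and $\kappa\ge384r^2$. Since $r^2=64p^2s$, we have $qsd/(128r^2)=4kd$. So the probability that some strategy in $\mathcal A$ has a valid certificate is at most $e^{2kd-4kd}$.

\smallskip\noindent\textit{Frequent escapes give a valid certificate.}
Let $\mathcal B$ be any set of at most $qh$ blocks, which is at most $1/32$ of all blocks. A random type has more than half of its blocks in $\mathcal B$ with probability at most $2^h32^{-h/2}\le e^{-h}$. Otherwise it has at least $4s$ indices outside $\mathcal B$. Each is marked independently with probability at least $1-e^{-2}>0.86$. By Hoeffding's inequality, fewer than $2s$ of them are marked with probability at most $e^{-s}\le e^{-h}$.

Now fix $U$ and a strategy that escapes with probability greater than $3e^{-h}$. We choose $q$ types in turn. At step $i$, let $\mathcal B$ consist of the blocks of the types already chosen. By the preceding paragraph and Lemma~\ref{lem:few}, there is a type with three properties: the strategy escapes on it, it has at least $2s$ marked indices outside $\mathcal B$, and its run is reproduced by a set $M_i'$ of at most $s$ of its marks.

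Let $t_i$ be the number of an escaping query. Let $V_i$ consist of $s$ marked indices that lie outside $\mathcal B$ and do not occur in $M_i'$. All indices used at earlier steps lie in the blocks of $\mathcal B$, so the resulting sequence is a certificate. It is valid by~\eqref{eq:escape}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix all the randomness of the protocol, and assume without loss of generality that every device makes exactly $\tau$ calls. A serial number and a message then determine a strategy. The family $\mathcal A$ of these strategies does not depend on $U$, and $|\mathcal A|\le n2^{kd+1}\le e^{2kd}$.

Define the \emph{null run} by giving every device the objective $\Sm g_M$ of its type. This run depends on $U$ and the types, but not on $S$. Fix a regular $U$ for which the conclusion of Lemma~\ref{lem:advice} holds, and consider three events in the null run.
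\begin{enumerate}[label=(\roman*),nosep]
\item Some device escapes. The message to a device is determined by $U$ and the types in earlier rounds, so it is independent of that device's type. The probability is at most $3ne^{-h}$.
\item Some query has a proximal point $v$ with $\ip v{w^\star}>r\|v\|$. These points are independent of $S$, so Lemma~\ref{lem:secret} bounds the probability by $n\tau e^{-h}$.
\item The output is within $D/8$ of $w^\star$. By the same lemma, the probability is at most $2^{-G}$.
\end{enumerate}
If neither (i) nor (ii) occurs, then Lemma~\ref{lem:objectives}(ii) and induction over the queries show that the real run equals the null run. If (iii) does not occur either, the real output is farther than $D/8$ from $w^\star$.

Conditionally on $U$ being regular, the protocol therefore succeeds with probability at most
\[
\frac{e^{-2kd}}{0.99}+4e^{-h/2}+2^{-G}\le\frac14 .
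\]
This remains true after averaging over the randomness of the protocol. Hence it holds for some fixed regular $U$ and some fixed $S$. By Lemma~\ref{lem:objectives}(i), they define an instance with $\Omega=0$.
\end{proof}

\subsection{Scope of the Lower Bound}

\begin{corollary}\label{cor:memory}
Theorem~\ref{thm:lower} also holds for an algorithm that visits $n$ independently sampled devices one at a time and makes $\tau$ adaptive oracle calls to each, with unlimited working memory during a visit, provided that it retains at most $kd$ bits between visits.
\end{corollary}
\begin{proof}
Take $m=1$ and let the message be the retained state. The device simulates the visit and reports the next state or the final output. This is a $(k,\tau)$-protocol.
\end{proof}

\begin{remark}\label{rem:quad}
The theorem fails for exactly quadratic objectives with a shared minimizer and exact reports. A device with Hessian $H_i$ can draw a standard Gaussian vector $v$ and compute $H_iv=\nabla F_i(v)-\nabla F_i(0)$. It then reports the equation $\ip{H_iv}{w^\star}=-\ip v{\nabla F_i(0)}$. Almost surely, any $d$ honest equations are linearly independent. If at most $\theta m$ reports are corrupted, $\theta<1/2$ and $m>d/(1-2\theta)$, then $w^\star$ is the only point that satisfies $(1-\theta)m$ of the equations. An exhaustive search finds it.
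\end{remark}

\section{Span Aggregation and a Matching Algorithm}\label{sec:upper}

A corrupted report can move a point away from $w^\star$, but adding a direction to a subspace never moves the subspace away from $w^\star$. The server therefore maintains an affine subspace $W$ of models and enlarges it by one direction per round. A longer message lets it describe a larger subspace, so each direction has to make less progress.

\paragraph{The Local Problem.}
Fix an integer $t$ with $2\le t\le\sqrt{\kappa/2}$. Put $\lambda=L/t^2$ and $\eta=\mu/\lambda=t^2/\kappa\le1/2$. Given $W$, device $i$ approximately minimizes
\begin{equation}\label{eq:local}
\Phi_i(w)=F_i(w)+\frac\lambda2\dist(w,W)^2 .
\end{equation}
The following bound on the cost is proved in Appendix~\ref{sec:solver}.

\begin{proposition}\label{prop:solver}
Suppose that $\dim W\le K$. Given $y$ and $\Delta>0$ with $\Phi_i(y)-\min\Phi_i\le\Delta$, a device can find $y'$ with $\Phi_i(y')-\min\Phi_i\le\Delta/2$ in $O((t+K)\log\kappa)$ oracle calls.
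\end{proposition}

\paragraph{The Algorithm.}
Fix $\theta\in(\rho,1/2)$, an accuracy $\epsilon\in(0,D/2]$ and a failure probability $\delta\in(0,1)$. With $C$ a large universal constant, set
\[
A=\frac{2(1-\theta)}{1-2\theta},\qquad J=\Big\lceil\log_2\frac D\epsilon\Big\rceil,\qquad \Lambda=\log\frac{A\kappa J}\delta,\qquad K=\Big\lceil\frac{C\Lambda}\eta\Big\rceil .
\]
Algorithm~\ref{alg} runs $J$ phases of $K+1$ rounds. Its nets are fixed in advance. The server uses the reports only through signed sums and geometric medians. These are operations that RFA obtains from secure averaging, the latter approximately, although we do not analyze privacy here.

\begin{algorithm}[t]
\caption{RFA with Span Aggregation}\label{alg}
\begin{algorithmic}[1]
\State $x_0\gets0$
\For{$R=D,\ D/2,\ \dots,\ D/2^{J-1}$}
\State $W\gets\{x_0\}$, \quad $\sigma\gets\sqrt\eta\,R/(4A)$, \quad $\zeta\gets\eta^{3/2}\sigma/32$
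\For{$K+1$ rounds}
\State Broadcast $W$ to $m$ new devices
\State Device $i$ reports a point $y_i$ within $\zeta$ of the minimizer of~\eqref{eq:local}
\If{this is not the last round of the phase}
\State Let $e_i$ be the unit vector along $y_i-\mathrm{proj}_W(y_i)$, or $0$ if $y_i\in W$
\State Draw independent uniform signs $s_i$ and set $z=\sum_is_ie_i$
\State If $z\ne0$, round $z/\|z\|$ to $\widehat z$ in a $(\sqrt\eta/40)$-net of the sphere and set $W\gets W+\R\widehat z$
\EndIf
\EndFor
\State $x_0\gets$ the point of an $(\epsilon/4)$-net of $B(0,2D)$ nearest to a geometric median of the last reports
\EndFor
\State \Return $x_0$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Let $t$ be an integer with $\kappa^{1/3}\le t\le\sqrt{\kappa/2}$, and suppose that $32A(\kappa/t^2)\,\Omega\le\epsilon\le D/2$. Algorithm~\ref{alg} is a $(k,\tau)$-protocol with $T$ rounds, where
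\[
\tau=O(t\Lambda^3),\qquad k=O\Big(\frac\kappa{t^2}\Lambda^2+J\Big),\qquad T=O\Big(\frac\kappa{t^2}\Lambda J\Big).
\]
If $m\ge\log(2T/\delta)/(2(\theta-\rho)^2)$, then under update poisoning of level $\rho$, and in any dimension, its output is within $\epsilon$ of $w^\star$ with probability at least $1-\delta$.
\end{theorem}

Let $Q$ be the orthogonal projection onto $(W-x_0)^\perp$, and write $\xi(w)=Q(w-x_0)=w-\mathrm{proj}_W(w)$. The proof rests on the following properties of the local problem.

\begin{lemma}\label{lem:prox}
Let $x$ minimize $\Phi_i$, and put $\beta=\xi(x)$ and $\xi_i=\xi(w_i^\star)$. Then
\[
\ip\beta{\xi_i}\ge\sqrt\eta\,\|\beta\|\|\xi_i\|,\qquad
\|\beta\|\ge\frac\eta2\|\xi_i\|,\qquad
\|x-w_i^\star\|\le\frac{\|\xi_i\|}{2\sqrt\eta}.
\]
\end{lemma}
\begin{proof}
We have $\nabla F_i(x)=-\lambda\beta$ and $\nabla F_i(w_i^\star)=0$. Strong convexity gives
\[
\ip\beta{\xi_i-\beta}\ge\eta\|x-w_i^\star\|^2\ge\eta\|\xi_i-\beta\|^2 .
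\]
The left side is at most $\|\xi_i\|^2/4$, which proves the third claim. Expanding the right side gives $(1+2\eta)\ip\beta{\xi_i}\ge(1+\eta)\|\beta\|^2+\eta\|\xi_i\|^2$. Since $\eta\le1/2$, we get $2\ip\beta{\xi_i}\ge\|\beta\|^2+\eta\|\xi_i\|^2$. The first claim now follows from the arithmetic-geometric mean inequality, and the second from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every round has at most $\theta m$ corrupted devices. We condition on sampled devices with this property. Consider a phase that starts with $\|x_0-w^\star\|\le R$. It suffices to show that the phase ends within $R/2$ of $w^\star$, except with probability $\delta/(2J)$. Since $R>\epsilon$, the hypothesis on $\Omega$ gives $\Omega\le\sqrt\eta\,\sigma/8$.

\smallskip\noindent\textit{Growth of the subspace.}
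Write $\xi^\star=\xi(w^\star)$, and consider a round with $\|\xi^\star\|\ge\sigma$. For an honest device, $\|\xi_i-\xi^\star\|\le\Omega\le\sqrt\eta\,\|\xi^\star\|/8$. Lemma~\ref{lem:prox} gives
\[
\Big\langle\frac\beta{\|\beta\|},\xi^\star\Big\rangle\ge\frac34\sqrt\eta\,\|\xi^\star\|
\qquad\text{and}\qquad\|\beta\|\ge\frac{\eta\sigma}4 .
\]
The vector $e_i$ is within $2\zeta/\|\beta\|\le\sqrt\eta/4$ of $\beta/\|\beta\|$. Hence $\ip{e_i}{\xi^\star}\ge\sqrt\eta\,\|\xi^\star\|/2$.

Fix all the reports of the round, and let $X=\ip z{\xi^\star}/\|\xi^\star\|$. Over the signs,
\[
\mathbb EX^2\ge m\eta/8,\qquad \mathbb EX^4\le3(\mathbb EX^2)^2,\qquad \mathbb E\|z\|^2\le m .
\]
By the Paley--Zygmund inequality, $X^2\ge m\eta/16$ with probability at least $1/12$. By Markov's inequality, $\|z\|^2\le24m$ except with probability $1/24$. So with probability at least $1/24$ we have $|X|/\|z\|\ge\sqrt\eta/20$, and then
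\[
|\ip{Q\widehat z}{\xi^\star}|=|\ip{\widehat z}{\xi^\star}|\ge\sqrt\eta\,\|\xi^\star\|/40 .
\]
As $\|Q\widehat z\|\le1$, such a round multiplies $\dist(w^\star,W)^2$ by at most $1-\eta/1600$. No round increases this distance. Thus $O(\Lambda/\eta)$ such rounds bring it from $R$ down to $\sigma$. By a Chernoff bound, if $C$ is large enough, then $\dist(w^\star,W)\le\sigma$ after $K$ rounds, except with probability $\delta/(2J)$.

\smallskip\noindent\textit{The median.}
In the last round of the phase, Lemma~\ref{lem:prox} shows that each honest report satisfies
\[
\|y_i-w^\star\|\le\zeta+\frac{\sigma+\Omega}{2\sqrt\eta}+\Omega\le\frac\sigma{\sqrt\eta}=:a .
\]
We now use the classical robustness argument for the geometric median~\cite{lr}. Let $v$ be a geometric median, and let $m'\ge(1-\theta)m$ be the number of honest reports. Then
\[
0\ge\sum_i\big(\|v-y_i\|-\|w^\star-y_i\|\big)\ge(2m'-m)\|v-w^\star\|-2m'a .
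\]
So $\|v-w^\star\|\le Aa=R/4$. In particular $v\in B(0,2D)$, and rounding adds at most $\epsilon/4\le R/4$.

\smallskip\noindent\textit{Costs.}
The subspace is described by $x_0$ and at most $K$ points of the net of the sphere. This takes $O(dJ+dK\log\kappa)$ bits. A device starts from $x_0\in W$, where
\[
\Phi_i(x_0)-\min\Phi_i\le F_i(x_0)-\min F_i\le2LR^2 .
\]
It is enough to reach a gap of $\mu\zeta^2/2$. This takes $O(\Lambda)$ applications of Proposition~\ref{prop:solver}, a number that is fixed in advance. Finally, $t\ge\kappa^{1/3}$ gives $K=O(t\Lambda)$, so $\tau=O(t\Lambda^3)$.
\end{proof}

\subsection{The Threshold}

\begin{corollary}\label{cor:threshold}
Fix $\rho\in(0,1/2)$, $a\in(0,1/3]$ and $a'>0$. Let $k=\lceil\kappa^a\rceil$, $\tau=\lceil\kappa^{a'}\rceil$, $d\ge\kappa\log\kappa$ and $\Omega=0$. Let $n^\star$ be the least number of devices with which a $(k,\tau)$-protocol achieves error $D/8$ with probability $2/3$ on every instance. Under either type of corruption, as $\kappa\to\infty$,
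\[
n^\star\ge\exp\big(\kappa^{\Omega(1)}\big)\quad\text{if }a+2a'<1,
\qquad\qquad
n^\star=\widetilde O(\kappa^a)\quad\text{if }a+2a'>1 .
\]
\end{corollary}
\begin{proof}
In the first case, $\chi$ is at least a constant times $\kappa^{1-a-2a'}$, and Theorem~\ref{thm:lower} applies. In the second, choose $a''$ with $(1-a)/2<a''<\min\{a',1/2\}$. Then $a''>1/3$ and $1-2a''<a$. Apply Theorem~\ref{thm:upper} with $t=\lceil\kappa^{a''}\rceil$, $\epsilon=D/8$, $\delta=1/3$ and any fixed $\theta\in(\rho,1/2)$.
\end{proof}

\section{Conclusion}

For smooth, strongly convex objectives with a shared minimizer in high dimension, and for devices that participate once, robustness has a cost that must be paid in message length or in local work. For $k\le\kappa^{1/3}$, the threshold is $k\tau^2\approx\kappa$ up to logarithmic factors. With model-sized messages, this justifies the design analyzed in~\cite{rfa}, in which devices solve their local problems and the server takes a median.

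We do not claim that the threshold is tight for $k>\kappa^{1/3}$, and we have not optimized the exponent $1/5$ or the dependence on $\rho$. The lower bound also uses the fact that the message is sent before the device reveals anything. It does not cover a server with large memory that spends the same number of bits interactively, between the oracle calls of one device.

\begin{thebibliography}{99}\small
\bibitem{rfa} K. Pillutla, S. M. Kakade, Z. Harchaoui. Robust aggregation for federated learning. \emph{IEEE Trans. Signal Process.}, 2022. arXiv:1912.13445.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{kairouz} P. Kairouz et al. Advances and open problems in federated learning. \emph{Found. Trends Mach. Learn.}, 2021.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
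\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
\bibitem{csx} Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2017.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. \emph{ICML}, 2018.
\bibitem{data} D. Data, S. Diggavi. Byzantine-resilient high-dimensional federated learning. arXiv:2006.13041.
\bibitem{fedro} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, S. Voitovych. Byzantine-robust federated learning: Impact of client subsampling and local updates. \emph{ICML}, 2024.
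\bibitem{gaucher} R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.
\bibitem{history} S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem{bucketing} S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
\bibitem{breakdown} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. \emph{NeurIPS}, 2023.
\bibitem{guzman} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{woodworth} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
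\bibitem{elekes} G. Elekes. A geometric inequality and the complexity of computing volume. \emph{Discrete Comput. Geom.}, 1986.
\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem{raz} R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{gt} R. Gennaro, L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. \emph{FOCS}, 2000.
\bibitem{unruh} D. Unruh. Random oracles and auxiliary input. \emph{CRYPTO}, 2007.
\bibitem{fedprox} T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. \emph{MLSys}, 2020.
\bibitem{gladin} E. Gladin, M. Alkousa, A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584.
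\bibitem{fomin} I. Fomin, A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
\bibitem{coupling} Z. Allen-Zhu, L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.
\bibitem{politician} S. Bubeck, Y. T. Lee. Black-box optimization with a politician. \emph{ICML}, 2016.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{lr} H. P. Lopuha\"a, P. J. Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. \emph{Ann. Statist.}, 1991.
\bibitem{lv} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
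\end{thebibliography}

\appendix
\section{The Local Solver: Convergence Analysis}\label{sec:solver}

We prove Proposition~\ref{prop:solver}. Each step of the solver either lowers the objective or cuts away a constant fraction of a Gaussian measure.

\subsection{Setup}

Write $\Phi=\Phi_i$ and let $x^\circ$ be its minimizer. Let $Q$ be the projection onto the directions orthogonal to $W$. One oracle call gives the value and the gradient of $\Phi$, and this gradient is $2L$-Lipschitz. Since $F_i$ is $\mu$-strongly convex and the penalty is quadratic with Hessian $\lambda Q$,
\begin{equation}\label{eq:growth}
\Phi(w)-\Phi(x^\circ)\ge\tfrac12(w-x^\circ)^\top(\mu I+\lambda Q)(w-x^\circ).
\end{equation}
We use Gr\"unbaum's inequality for log-concave densities: every halfspace that contains the mean has probability at least $1/e$~\cite[Lemma 5.12]{lv}.

For a large universal constant $C'$, set
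\[
n_0=\lceil C'(t+K)\log\kappa\rceil,\qquad
\Gamma=2\sqrt{L\Delta/t},\qquad
\gamma=\frac\Delta{4\Gamma},\qquad
\sigma_0^2=\frac{\gamma^2}{2\log(2n_0)} .
\]
Let $y_0$ be the starting point. Let $\pi$ be the Gaussian measure with mean $y_0$ and covariance
\[
\Sigma=\sigma_0^2\Big(I+\frac\lambda\mu(I-Q)\Big),
\qquad\text{so that}\qquad
\Sigma^{-1}=\frac{\mu I+\lambda Q}{\sigma_0^2(\lambda+\mu)} .
\]

\subsection{The Iteration}

Start with $y=y_0$ and $\mathcal P=\R^d$. In each step, let $z$ be the mean of $\pi$ conditioned on $\mathcal P$. Query $x=y+(z-y)/t$, and put $g=\nabla\Phi(x)$ and $a=\ip g{z-y}$. If $g=0$, return $x$. Otherwise apply the first of these rules whose condition holds.
\begin{enumerate}[label=(\roman*),nosep]
\item If $a\le-\Delta/4$, set $y\gets x$.
\item If $\|g\|\ge\Gamma$ and $a\le2\gamma\|g\|$, set $y\gets x-g/(2L)$.
\item In all other cases, set $\mathcal P\gets\mathcal P\cap\{w:\ip g{w-z}\le0\}$.
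\end{enumerate}
After $4t+n_0$ steps, return the queried point with the smallest value of $\Phi$.

\subsection{Rate of Convergence}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
Suppose for a contradiction that $\Phi(x)-\Phi(x^\circ)>\Delta/2$ at every queried point.

\smallskip\noindent\textit{There are at least $n_0$ cuts.}
Convexity gives $\Phi(x)\le\Phi(y)+a/t$, so rule (i) lowers $\Phi(y)$ by at least $\Delta/(4t)$. Since $2\gamma/t=\Gamma/(8L)$, rule (ii) lowers it by at least
\[
\frac{\|g\|^2}{4L}-\frac{\Gamma\|g\|}{8L}\ge\frac{\Gamma^2}{8L}=\frac\Delta{2t}.
\]
The total decrease is at most $\Delta$. These two rules are therefore used at most $4t$ times, and rule (iii) is used at least $n_0$ times.

\smallskip\noindent\textit{Each cut keeps $x^\circ$ with margin $\gamma$.}
Under rule (iii), convexity gives
\[
\ip g{z-x^\circ}=(1-1/t)a+\ip g{x-x^\circ}\ge(1-1/t)a+\Delta/2 .
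\]
If $a>2\gamma\|g\|$, the right side is at least $\gamma\|g\|$, because $t\ge2$. Otherwise $\|g\|<\Gamma$ and $a>-\Delta/4$, so the right side is at least $\Delta/4=\gamma\Gamma\ge\gamma\|g\|$.

\smallskip\noindent\textit{So many cuts are impossible.}
Let $\mathcal P$ be the set after the first $n_0$ cuts. Gr\"unbaum's inequality gives $\pi(\mathcal P)\le(1-1/e)^{n_0}$. Let $\pi'=\mathcal N(x^\circ,\sigma_0^2I)$. By the margin bound,
\[
\pi'(\mathcal P)\ge1-n_0e^{-\gamma^2/(2\sigma_0^2)}=1/2 .
\]
The data processing inequality then gives
\[
\mathrm{KL}(\pi'\|\pi)\ge\frac12\log\frac1{\pi(\mathcal P)}-\log2\ge\frac{n_0}5-1 .
\]
On the other hand, $\Sigma\succeq\sigma_0^2I$, and $I-Q$ has rank at most $K$. The formula for the divergence between Gaussians and~\eqref{eq:growth} give
\begin{align*}
\mathrm{KL}(\pi'\|\pi)
&\le\frac12(y_0-x^\circ)^\top\Sigma^{-1}(y_0-x^\circ)+\frac K2\log\Big(1+\frac\lambda\mu\Big)\\
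&\le\frac\Delta{\sigma_0^2\lambda}+\frac K2\log(1+\kappa)
=128\,t\log(2n_0)+\frac K2\log(1+\kappa),
\end{align*}
where we used $\gamma^2=\Delta t/(64L)$ and $\lambda=L/t^2$. Since $2\le t\le\sqrt\kappa$, the two bounds are incompatible when $C'$ is large enough. Hence some queried point has gap at most $\Delta/2$. The number of oracle calls is at most $4t+n_0=O((t+K)\log\kappa)$.
\end{proof}

\end{document}
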